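# Sharp bounds on the number of slack variables in faithful reformulations of or-constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system of $q$ or-constraints can be turned into switching or complementarity constraints with $2q$ slack variables, but the result is irregular and has artificial local minimizers. We study reformulations by ordinary equations and inequalities which keep the objective and depend only on the values of the or-constraint functions and on slack variables. Such a reformulation is called *faithful* if its slack variables are locally bounded, it satisfies MFCQ, its KKT points are weakly stationary, and it creates no local minimizers. We prove that the least number of slack variables of a faithful reformulation is exactly $q$ for constraint functions of class $C^k$, $1\le k\le\infty$, and exactly $q+1$ for real analytic or polynomial ones. Our polynomial system with $q+1$ slack variables has exponential size. If the or-constraints are treated one by one, faithful analytic reformulations need $2q$ slack variables, and cubic polynomials attain this number.

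**MSC:** 90C30, 90C33, 14P15

## 1 Introduction

We are concerned with the or-constrained program

$$
\begin{aligned}
f(x)&\to\min\\
g_i(x)&\le 0&& i\in\mathcal M\\
h_j(x)&=0&& j\in\mathcal P\\
G_l(x)\le 0\ \lor\ H_l(x)&\le 0&& l\in\mathcal Q:=\{1,\dots,q\},
\end{aligned}\tag{MPOC}
$$

where $q\ge1$, the index sets are finite, and all data functions are continuously differentiable on $\mathbb R^n$. Its stationarity concepts were developed in Mehlitz (2020, Section 7); see Jongen et al. (1997) for an earlier critical point theory. Disjunctive constraints also serve as regularizations of complementarity constraints, see Lämmel and Shikhman (2026).

Mehlitz (2019) compares three ways of passing (MPOC) to a standard solver, and each has a drawback. The Kanzow–Schwartz function needs no slack variables, but it violates the Mangasarian–Fromovitz constraint qualification (MFCQ) at biactive points. The switching- and complementarity-constrained surrogates use $2q$ slack variables and have artificial local minimizers and stationary points. Scholtes-type relaxations have regular subproblems, but they become exact only in the limit.

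We ask whether a single nonlinear program can avoid these defects, and how many slack variables it needs. We consider systems in $(G(x),H(x))$ and slack variables which do not otherwise depend on the data. Such a system is *faithful* if it has locally bounded slack variables, satisfies MFCQ, has only weakly stationary KKT points, and creates no local minimizers (Definition 3.1). Our results are the following.

- With $C^k$ functions, $1\le k\le\infty$, a faithful system needs $q$ slack variables, and $q$ suffice.
- With real analytic or polynomial functions, a faithful system needs $q+1$ slack variables, and $q+1$ suffice. The degree and the number of constraints of our system are exponential in $q$.
- If each or-constraint is replaced separately, a faithful analytic system needs $2q$ slack variables, and $5q$ inequalities of degree at most three attain this number.

Thus, for polynomials, the count $2q$ is optimal constraint by constraint, but $q-1$ variables can be saved by coupling the constraints. The lower bounds put no limit on the number of constraints.

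The closest earlier construction we know is due to Kirjner-Neto and Polak (1998), who replace a minimum by a convex combination with variable weights. For (MPOC) this gives a bilinear system with $q$ slack variables which has the first three properties but not the fourth. Our lower bound shows that no analytic system with that many variables has all four. The link between artificial local minimizers and openness of a parametrization is known, see Benko and Mehlitz (2021) and Levin et al. (2022, Theorem 2.3). Polynomial and Nash parametrizations of sets with reentrant corners were studied by Fernando and Ueno (2014) and Carbone and Fernando (2023), with aims other than preserving optimality conditions. Conforti et al. (2017) bound the number of additional variables in small linear descriptions of the convex hull of a disjunction. We know of no earlier lower bound for the nonlinear reformulations considered here.

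Section 2 collects the tools we need. Section 3 introduces faithful reformulations. Section 4 contains the constructions, and Section 5 the matching lower bounds. Section 6 lists some open questions.

## 2 Notation and preliminaries

### 2.1 Basic notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B^\varrho\subset\mathbb R^q$ for the closed ball of radius $\varrho$ around the origin, $\mathtt e$ for the all-ones vector, and $\mathtt e_l$ for the unit vectors. The positive and negative parts $\delta^+,\delta^-\ge0$ of a vector $\delta$ are taken componentwise. Jacobians are denoted by $\nabla$.

### 2.2 Preliminaries from nonlinear programming

Consider a system $c(\cdot)\in D$, where $c$ is $C^1$ and $D=(-\infty,0]^{N_1}\times\{0\}^{N_2}$, and let $E$ be its solution set. A multiplier vector $\xi$ is *admissible* at a point of $E$ if its components belonging to inequalities are nonnegative and vanish for the inactive ones. MFCQ means that $\xi=0$ is the only admissible vector with $\nabla c^\top\xi=0$. If MFCQ holds at a point of $E$, then

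$$\operatorname{dist}(\cdot,E)\le \mathrm{const}\cdot\operatorname{dist}(c(\cdot),D)\tag{1}$$

on a neighborhood of that point, see Robinson (1976).

### 2.3 Preliminaries from or-constrained programming

We write $v=(a,b)\in\mathbb R^q\times\mathbb R^q$, put $F:=(G,H)$, and define

$$\mathcal O:=\{v\mid \min\{a_l,b_l\}\le0\text{ for all }l\in\mathcal Q\}.$$

For $v\in\mathcal O$, let $\mathcal W(v)$ be the cone of all $(\mu,\nu)\ge0$ such that $\mu_l=0$ unless $a_l=0\le b_l$, and $\nu_l=0$ unless $b_l=0\le a_l$. It equals $\{0\}$ at interior points of $\mathcal O$.

A feasible point $\bar x$ of (MPOC) is *weakly stationary* (W-stationary) if

$$0=\nabla f(\bar x)+\nabla g(\bar x)^\top\lambda+\nabla h(\bar x)^\top\rho+\nabla G(\bar x)^\top\mu+\nabla H(\bar x)^\top\nu\tag{2}$$

for some admissible $(\lambda,\rho)$ and some $(\mu,\nu)\in\mathcal W(F(\bar x))$. It is *M-stationary* if, in addition, $\mu_l\nu_l=0$ for all $l$. MPOC-MFCQ means that (2) with $\nabla f(\bar x)$ deleted forces all these multipliers to vanish.

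### 2.4 Preliminaries from topology and analytic geometry

By the Borsuk–Ulam theorem, a continuous map from $\partial\mathbb B^\varrho$ to $\mathbb R^s$ with $s<q$ takes the same value at two antipodal points. We also use Sard's theorem and the homotopy invariance of the degree modulo 2, see Milnor (1965), in the following form.

**Lemma 2.1.** Let $Y$ be a smooth $q$-dimensional manifold and $U\subset Y$ an open set with compact closure. Let $\Phi_0,\Phi_1\colon Y\to\mathbb R^q$ be smooth, and suppose that no convex combination of them has a zero on $\partial U$. If $\Phi_0$ has exactly one zero in $U$, and this zero is nondegenerate, then $\Phi_1$ has a zero in $U$.

The next lemma is a standard consequence of resolution of singularities.

**Lemma 2.2.** Let $\omega_1,\dots,\omega_N$ be real analytic on $\mathbb R^s$, and let $\mathbb U\subset\mathbb R^s$ be an open ball. There are an analytic function $\phi\not\equiv0$ on $\mathbb R^s$, an $s$-dimensional analytic manifold $M$, and a proper analytic map $\beta\colon M\to\mathbb U$ with the following properties.

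1. The map $\beta$ is a diffeomorphism over $\mathbb U\cap\{\phi\ne0\}$, and $\{\phi\circ\beta=0\}$ is a null set in $M$.
2. Near each point of $M$ and for all $i,j$, one of $\omega_i\circ\beta$ and $\omega_j\circ\beta$ equals the other times an analytic function.

*Proof.* Let $\phi$ be the product of those functions $\omega_i$ and $\omega_i-\omega_j$ which do not vanish identically. By Hironaka (1964), see also Bierstone and Milman (1997), there is a proper analytic $\beta$ which is a diffeomorphism over $\mathbb U\cap\{\phi\neq0\}$ and makes $\phi\circ\beta$ locally a monomial times a nonvanishing function. Each factor of $\phi\circ\beta$ then has this form. If two functions and their difference have this form, one of the two monomials divides the other (Bierstone and Milman 1988, Lemma 4.7). ∎

## 3 Reformulation of or-constraints using slack variables

A *reformulation with $s$ slack variables* is a finite system $c(v,w)\in D$, with $c$ of class $C^1$ on $\mathbb R^{2q}\times\mathbb R^s$, whose solution set $E$ satisfies

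$$\mathcal O=\{v\mid \exists w\colon (v,w)\in E\}.$$

It turns (MPOC) into the surrogate

$$f(x)\to\min_{x,w},\qquad g(x)\le0,\quad h(x)=0,\quad c(F(x),w)\in D.\tag{3}$$

We state our requirements only for the *model problem* of minimizing $f(v)$ over $\mathcal O$. Its surrogate minimizes $f(v)$ over $E$.

**Definition 3.1.** A reformulation is *faithful* if it has the following properties.

- **(P1)** The set $\{(v,w)\in E\mid\|v\|\le R\}$ is bounded for each $R>0$.
- **(P2)** MFCQ holds at each point of $E$.
- **(P3)** For each $f\in C^\infty$, the $v$-part of every KKT point of the surrogate is W-stationary for the model problem.
- **(P4)** For each $f\in C^\infty$, the $v$-part of every local minimizer of the surrogate is a local minimizer of the model problem.

For $(v,w)\in E$, we introduce the convex cone

$$\mathcal K(v,w):=\{\nabla_vc(v,w)^\top\xi\mid \xi\text{ admissible},\ \nabla_wc(v,w)^\top\xi=0\}.$$

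We call the reformulation *open* if, for each $(\bar v,\bar w)\in E$ and each neighborhood $U$ of $\bar w$, every $v\in\mathcal O$ close enough to $\bar v$ admits some $w\in U$ with $(v,w)\in E$. Part 2 of the next lemma is the counterpart of Levin et al. (2022, Theorem 2.3).

**Lemma 3.2.**

1. (P3) holds if and only if $\mathcal K(v,w)\subset\mathcal W(v)$ on $E$.
2. (P4) holds if and only if the reformulation is open.
3. (P2) and (P4) imply $\mathcal W(v)\subset\mathcal K(v,w)$ on $E$.

*Proof.* 1. The KKT conditions read $-\nabla f(v)\in\mathcal K(v,w)$, and W-stationarity reads $-\nabla f(v)\in\mathcal W(v)$.

2. Openness clearly implies (P4). Conversely, fix $(\bar v,\bar w)\in E$ and a closed ball $U$ around $\bar w$. The set $C$ of all $v$ admitting a slack vector in $U$ is closed, so it is the zero set of a $C^\infty$ function $f\le0$. For this $f$, the point $(\bar v,\bar w)$ is a local minimizer of the surrogate. By (P4), $C$ contains all points of $\mathcal O$ near $\bar v$.

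3. Let $(\bar v,\bar w)\in E$ and $\bar a_l=0\le\bar b_l$. Put $v_k:=\bar v+(0,\mathtt e_l)/k\in\mathcal O$. Openness gives $w_k\to\bar w$ with $(v_k,w_k)\in E$. These points are local minimizers of $-a_l$ on $E$, so (P2) yields $(\mathtt e_l,0)\in\mathcal K(v_k,w_k)$. The associated multipliers are bounded by MFCQ at $(\bar v,\bar w)$, and hence $(\mathtt e_l,0)\in\mathcal K(\bar v,\bar w)$. The generators $(0,\mathtt e_l)$ of $\mathcal W(\bar v)$ are treated in the same way. ∎

Faithfulness for the model problem carries over to every instance of (MPOC).

**Proposition 3.3.** Consider a faithful reformulation, and let $(\bar x,\bar w)$ be any feasible point of (3).

1. It is a local minimizer of (3) if and only if $\bar x$ is a local minimizer of (MPOC).
2. It is a KKT point of (3) if and only if $\bar x$ is W-stationary.
3. It satisfies MFCQ if and only if MPOC-MFCQ holds at $\bar x$.

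*Proof.* The first assertion follows from openness and the continuity of $F$. The KKT system of (3) is (2) with $(\mu,\nu)\in\mathcal K(F(\bar x),\bar w)$, and this cone equals $\mathcal W(F(\bar x))$ by Lemma 3.2. This proves the second assertion. It also proves the third, because by (P2) an admissible $\xi$ with $\nabla_wc^\top\xi=0$ vanishes exactly when $\nabla_vc^\top\xi$ does. ∎

W-stationarity cannot be replaced by M-stationarity in (P3). Indeed, the origin in Mehlitz (2019, Example 5.3) is W- but not M-stationary, and by Lemma 3.2 it yields a KKT point of every reformulation with (P2) and (P4).

**Example 3.4.** The following systems are not faithful.

(a) The Kanzow–Schwartz reformulation has $s=0$. It satisfies (P1), (P3), and (P4), see Mehlitz (2019, Proposition 3.2), but it violates (P2).

(b) The system $w_la_l+(1-w_l)b_l\le0$, $0\le w_l\le1$ $(l\in\mathcal Q)$ of Kirjner-Neto and Polak (1998) has $s=q$ and satisfies (P1) and (P2). If the $l$-th bilinear constraint has a positive multiplier at a KKT point, then $w_l$ minimizes its left-hand side over $[0,1]$ with value zero. This gives (P3). The system is not open, since $(a_l,b_l)=(t,0)$ with $t>0$ forces $w_l=0$, whereas $t=0$ admits every $w_l\in[0,1]$.

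(c) Restrict a single variable $w$ by $\prod_{j=1}^{2^q}(w-j)=0$. In the bilinear constraints of (b), replace the weights by polynomials in $w$ which run through $\{0,1\}^q$ at these nodes. This system has $s=1$ and satisfies (P1) and (P2), but not (P3).

## 4 Construction of faithful reformulations

### 4.1 The two systems

Both systems use a slack domain $\Omega$, on which $q$ of the slack variables are called $u_1,\dots,u_q$, and functions $y_l,z_l$ of the slack variables.

**Smooth setting.** Let $w=u\in\Omega:=\mathbb R^q$. Define $\theta(t):=te^{-1/t}$ for $t>0$ and $\theta(t):=0$ otherwise, and put

$$y_l:=\theta(u_l),\qquad z_l:=\theta(-u_l),\qquad \Omega_0:=\Omega.$$

**Polynomial setting.** Let $w=(u,r)\in\mathbb R^q\times\mathbb R$. For $\varepsilon\in\{-1,1\}^q$, set $\ell_\varepsilon:=r+\varepsilon\cdot u$, and put

$$y_l:=\prod_{\varepsilon\colon\varepsilon_l=1}\ell_\varepsilon,\qquad z_l:=\prod_{\varepsilon\colon\varepsilon_l=-1}\ell_\varepsilon,\qquad \Pi:=\prod_\varepsilon\ell_\varepsilon.$$

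Note that $y_lz_l=\Pi$ for every $l$. The domain $\Omega$ is given by the inequalities $\ell_\varepsilon\ge0$ (for all $\varepsilon$) and $\Pi\le1$. We set

$$\Omega_0:=\{w\in\Omega\mid\Pi=0\}=\{(u,r)\mid r=\|u\|_1\}.$$

In both settings, we abbreviate

$$A_l:=a_l-y_l^2+2y_lz_l,\qquad B_l:=b_l-z_l^2+2y_lz_l$$

and consider the system

$$w\in\Omega,\qquad A_l+u_lB_l\le0,\qquad B_l-u_lA_l\le0\qquad(l\in\mathcal Q).\tag{4}$$

For fixed $w$, it confines $(a_l,b_l)$ to a shifted and rotated negative quadrant. For $w\in\Omega_0$, the apex of this quadrant lies on the boundary of the or-set.

Changing the sign of $u_l$ interchanges $y_l$ and $z_l$ and leaves $y_j,z_j$ unchanged for $j\ne l$. Hence (4) is invariant under this sign change combined with the exchange of $a_l$ and $b_l$. We refer to this as *symmetry*. We also use $u$ as a coordinate on $\Omega_0$.

**Lemma 4.1.** In both settings, the following statements hold.

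1. On $\Omega$, we have $y_l,z_l\ge0$ and $y_lz_l\le1$, and $y_l-z_l$ has the sign of $u_l$. If $u_l\ge1$, then $y_l\ge u_l/3$.
2. On $\Omega$, we have $y_l^2-u_lz_l^2\ge0$ and $z_l^2+u_ly_l^2\ge0$.
3. Let $T\subset\mathcal Q$, and consider the part of $\Omega_0$ where $u\ge0$ has support $T$. There, the matrix $Q:=(\partial\log y_l/\partial u_j)_{l,j\in T}$ is symmetric and positive definite.
4. The map $w\mapsto y-z$ is a homeomorphism from $\Omega_0$ onto $\mathbb R^q$.

*Proof.* All statements are immediate in the smooth setting, so we consider the polynomial one.

1. Each factor of $y_l$ equals the corresponding factor of $z_l$ plus $2u_l$. For $u_l>0$, this gives $y_l>z_l$ and $y_l\ge(2u_l)^{2^{q-1}}$. The rest follows from the definitions and symmetry.

2. For $u_l\le1$, the first inequality follows from part 1. For $u_l>1$, we have $y_l\ge2u_l$ and $z_l\le1/y_l<1$, so it holds as well. Symmetry gives the second inequality.

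3. With $u(S):=\sum_{j\in S}u_j$ for $S\subset\mathcal Q$, we have $y_l=\prod_{S\ni l}2u(S)$ and $z_l=0$. Writing $\mathbf 1_S\in\mathbb R^T$ for the indicator vector of $S\cap T$, we obtain

$$Q=\sum_{S\cap T\ne\varnothing}\frac{\mathbf 1_S\mathbf 1_S^\top}{u(S)}.$$

Each summand is positive semidefinite, and the singletons contribute a positive diagonal matrix.

4. By part 1, the continuous map $u\mapsto y-z$ is proper and preserves all signs. By part 3, it is injective and open on the face $\{u\ge0\mid \operatorname{supp}u=T\}$. By properness and preservation of signs, the image of this face is also relatively closed in it, and hence equals it. By symmetry, the map is a proper continuous bijection of $\mathbb R^q$, and thus a homeomorphism. ∎

### 4.2 Verification of faithfulness

**Lemma 4.2.** System (4) is a reformulation with (P1) and (P2). Moreover, if $v\in\mathcal O$ and $w\in\Omega_0$ satisfy

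$$y_l-z_l=\sqrt{a_l^+}-\sqrt{b_l^+}\tag{5}$$

for some $l$, then both inequalities in (4) with this index hold.

*Proof.* Let (4) hold and assume $u_l\ge0$ by symmetry. Adding $u_l$ times the first inequality to the second gives $(1+u_l^2)B_l\le0$. Thus $b_l\le z_l(z_l-2y_l)\le0$, and $v\in\mathcal O$.

Next, assume (5). If $a_l,b_l\le0$, then $u_l=y_l=z_l=0$, and the inequalities hold. If $a_l>0\ge b_l$, then $u_l>0$, $z_l=0$, $A_l=0$, and $B_l=b_l$, so they hold again. The remaining case is symmetric. By Lemma 4.1, (5) can be satisfied for all $l$ at once. Hence (4) is a reformulation.

If (4) holds and $u_l\ge1$, then $A_l\ge B_l/u_l\ge b_l/u_l\ge-|b_l|$. Consequently,

$$u_l^2/9\le y_l^2\le|a_l|+|b_l|+2.$$

By symmetry, this bounds $u$. In the polynomial setting, we also have $0\le r\le\|u\|_1+1$. This proves (P1).

The Jacobian of the $l$-th pair of inequalities with respect to $(a_l,b_l)$ has determinant $1+u_l^2$. For (P2), it therefore suffices to check MFCQ for the constraints defining $\Omega$. If some $\ell_\varepsilon$ vanishes, then $\Pi\le 1$ is inactive, and increasing $r$ is a strictly feasible direction. If $\Pi=1$, then all $\ell_\varepsilon$ are positive, and decreasing $r$ is such a direction. ∎

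**Lemma 4.3.** System (4) has property (P3). Moreover, $\mathcal K(v,w)=\{0\}$ whenever $w\notin\Omega_0$.

*Proof.* Fix $(v,w)\in E$ and admissible multipliers for which the weighted sum of the $w$-gradients vanishes. Let $\xi_l,\xi_l'\ge0$ be those of the $l$-th pair of inequalities. The resulting element of $\mathcal K(v,w)$ is given by

$$\mu_l=\xi_l-u_l\xi_l',\qquad\nu_l=u_l\xi_l+\xi_l'.$$

Let $L$ be the weighted sum of these $2q$ constraint functions, viewed as a function of $w$. With $\kappa_l:=\xi_l'A_l-\xi_lB_l$, its differential satisfies

$$-dL=\sum_l\Bigl(\mu_l\,d(y_l^2-2y_lz_l)+\nu_l\,d(z_l^2-2y_lz_l)+\kappa_l\,du_l\Bigr).\tag{6}$$

Put

$$\alpha_l:=\mu_ly_l^2-\nu_lz_l^2=\xi_l(y_l^2-u_lz_l^2)-\xi_l'(z_l^2+u_ly_l^2).$$

We claim that

$$\alpha_l\kappa_l\ge0,\qquad\text{and}\qquad \kappa_l=0\ \Longrightarrow\ (A_l,B_l)=0\ \text{ or }\ (\mu_l,\nu_l)=0.\tag{7}$$

This is clear if $(A_l,B_l)=0$ or $\xi_l=\xi_l'=0$. Otherwise, exactly one of the two inequalities is active, and its multiplier is positive. If it is the first, the second reads $(1+u_l^2)B_l<0$. Then $\kappa_l>0$, and $\alpha_l\ge0$ by Lemma 4.1. If it is the second, we likewise get $\kappa_l<0$ and $\alpha_l\le0$. This proves (7).

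*Case 1: $w\notin\Omega_0$.* We are in the polynomial setting, and all $\ell_\varepsilon$ are positive. The function $\Psi:=\sum_\varepsilon\ell_\varepsilon(\log\ell_\varepsilon-1)$ has a positive definite Hessian, because the vectors $(\varepsilon,1)$ span $\mathbb R^{q+1}$. Its partial derivatives are

$$\partial_{u_l}\Psi=\log(y_l/z_l),\qquad\partial_r\Psi=\log\Pi.$$

Let $\lambda\ge0$ be the multiplier of $\Pi\le1$. Insert $y_l^2=\Pi\, y_l/z_l$, $z_l^2=\Pi\, z_l/y_l$, and $y_lz_l=\Pi$ into (6). The condition $dL+\lambda\,d\Pi=0$ becomes

$$\nabla^2\Psi\binom{\alpha}{\alpha_0}+\binom{\kappa}{0}=0,$$

where

$$\alpha_0:=\sum_l\bigl(\mu_l(y_l^2-2\Pi)+\nu_l(z_l^2-2\Pi)\bigr)-\lambda\Pi.$$

Taking the inner product with $(\alpha,\alpha_0)$ and using (7), we find $\alpha=0$ and $\alpha_0=0$. Thus $(\mu_l,\nu_l)=t_l(z_l^2,y_l^2)$ for some $t_l$. We have $t_l\ge0$, since $\nu_l\ge0$ for $u_l\ge0$ and $\mu_l\ge0$ for $u_l\le0$. Now

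$$0=\alpha_0=-2\Pi\sum_lt_l(y_l^2-y_lz_l+z_l^2)-\lambda\Pi$$

forces all $t_l$ to vanish. Hence $(\mu,\nu)=0$.

*Case 2: $w\in\Omega_0$.* By symmetry, let $u\ge0$ with support $T$. Then $z=0$ and $\alpha_l=\mu_ly_l^2$. By the choice of the multipliers, $dL$ is nonnegative along every segment in $\Omega_0$ starting at $w$.

Varying $u_T$ in (6) gives $2Q\alpha_T+\kappa_T=0$. By (7) and Lemma 4.1, we obtain $\alpha_T=\kappa_T=0$, and hence $\mu_T=0$.

Next, let $j\notin T$ and move $u_j$ in either direction within $\Omega_0$. For $l\in T$, the first two terms in (6) vanish because $\mu_l=0$ and $z_l$ stays zero. For $l\notin T$, they vanish because $y_l=z_l=0$ at $w$. Thus $\pm\kappa_j\le0$, and altogether $\kappa=0$.

By (7), each $l$ with $(\mu_l,\nu_l)\ne0$ satisfies $(a_l,b_l)=(y_l^2,0)$. If $l\in T$, then $a_l>0=b_l$ and $\mu_l=0\le\nu_l$. If $l\notin T$, then $a_l=b_l=0$ and $(\mu_l,\nu_l)=(\xi_l,\xi_l')\ge0$. Hence $(\mu,\nu)\in\mathcal W(v)$, and Lemma 3.2 applies. ∎

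**Lemma 4.4.** System (4) has property (P4).

*Proof.* We verify openness at $(\bar v,\bar w)\in E$.

Suppose first that $\bar w\notin\Omega_0$. By Lemma 4.3 and (P2), MFCQ holds with respect to $w$ alone. Hence there are points arbitrarily close to $\bar w$ which satisfy all inequalities strictly for $\bar v$. Each of them remains feasible for all $v$ near $\bar v$.

Now let $\bar w\in\Omega_0$, and assume by symmetry that $\bar u\ge0$ with support $T$. On the corresponding part of $\Omega_0$, the inequalities with index $l\in T$ read

$$y_l^2+\bar b_l/u_l\ \le\ \bar a_l\ \le\ y_l^2-\bar b_lu_l.\tag{8}$$

In particular, $\bar b_l\le0$ on $T$. Let $T_-:=\{l\in T\mid\bar b_l<0\}$. For $l\in T_-$, at most one bound in (8) is active. For $l\notin T_-$, relation (5) holds at $(\bar v,\bar w)$: either $l\in T$ and $(\bar a_l,\bar b_l)=(y_l^2,0)$, or $l\notin T$ and $\bar a_l,\bar b_l\le0$.

For each $l\in T$, select one of the two bounds in (8), taking an active one if possible. The Jacobian of the selected bounds with respect to $u_T$ has the form $\operatorname{diag}(2y_l^2)(Q+\Delta)$ with a nonnegative diagonal matrix $\Delta$, so it is invertible. By the inverse function theorem, there are points $w'\in\Omega_0$ arbitrarily close to $\bar w$ at which (8) is strict for $l\in T_-$, while (5) still holds for $l\notin T_-$.

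Fix such a $w'$. For $v\in\mathcal O$, define $w(v)\in\Omega_0$ by requiring (5) for $l\notin T_-$ and keeping $y_l-z_l$ at its value at $w'$ for $l\in T_-$. By Lemma 4.1, $w(\cdot)$ is continuous with $w(\bar v)=w'$. For $v$ near $\bar v$, the inequalities with $l\in T_-$ hold by continuity, and the others hold by Lemma 4.2. ∎

Lemmas 4.2–4.4 prove the following result.

**Theorem 4.5.** There is a faithful $C^\infty$ reformulation with $q$ slack variables and $2q$ inequalities. There is a faithful polynomial reformulation with $q+1$ slack variables and $2^q+2q+1$ inequalities of degree at most $2^q+1$.

One may also split the or-constraints into groups and give each group its own system and slack variables. By Lemma 3.2, the combined system is faithful if and only if each part is. This allows us to trade slack variables for size.

**Corollary 4.6.** For $1\le k\le q$, there is a faithful polynomial reformulation with $q+\lceil q/k\rceil$ slack variables and at most $2q+\lceil q/k\rceil(2^k+1)$ inequalities of degree at most $2^k+1$.

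For $k=1$, we can use $y_l,z_l$ themselves as slack variables. The $l$-th or-constraint then becomes

$$y_l,z_l\ge0,\qquad y_lz_l\le1,\qquad 2A_l+(y_l-z_l)B_l\le0,\qquad 2B_l-(y_l-z_l)A_l\le0.$$

## 5 Lower bounds

Throughout this section, we fix an arbitrary reformulation with (P1)–(P3). Let $\gamma(\delta):=(\delta^+,\delta^-)\in\mathcal O$ for $\delta\in\mathbb R^q$, and put

$$\Gamma:=\{(\delta,w)\mid(\gamma(\delta),w)\in E\},\qquad\Gamma_\varrho:=\Gamma\cap(\mathbb B^\varrho\times\mathbb R^s),\qquad\omega(w):=c(0,w).$$

The sets $\Gamma_\varrho$ are compact by (P1).

### 5.1 Two auxiliary results

We first show that the slack variables can be chosen continuously, up to a small error. The proof is a discrete version of the deformation arguments used for parametric feasible sets under MFCQ, cf. Guddat et al. (1986).

**Lemma 5.1.** Each open neighborhood $V$ of $\Gamma_\varrho$ in $\mathbb B^\varrho\times\mathbb R^s$ contains the graph of a polynomial map $\sigma\colon\mathbb B^\varrho\to\mathbb R^s$.

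*Proof.* For $t>0$, define on $\mathbb B^\varrho\times\mathbb R^s$

$$\pi(\delta,w):=\operatorname{dist}\bigl(c(\gamma(\delta)-t\mathtt e,w),D\bigr)^2.$$

Both $\pi$ and $\nabla_w\pi$ are continuous. By (P1), the zero set $Z$ of $\pi$ is compact, and we can fix $t$ so small that $Z\subset V$. It contains a point $(0,w_0)$.

Near $Z$, the gradient $\nabla_w\pi$ vanishes only on $Z$. Otherwise, normalizing the residuals $c-\operatorname{proj}_Dc$ along a sequence and passing to the limit would give an admissible $\xi\ne0$ with $\nabla_wc^\top\xi=0$ at some point $(\gamma(\delta)-t\mathtt e,w)\in E$. Since $\gamma(\delta)-t\mathtt e$ is interior to $\mathcal O$, (P3) would give $\nabla_vc^\top\xi=0$, contradicting (P2).

Choose a bounded, relatively open neighborhood $U\subset V$ of $Z$ on which $\nabla_w\pi$ vanishes only on $Z$. Choose $\epsilon>0$ with $\pi>\epsilon$ on the relative boundary of $U$. Then $C:=U\cap\{\pi\le\epsilon\}$ is compact. Put $\Theta(\delta,w):=w-\tau\nabla_w\pi(\delta,w)$. For small $\tau>0$,

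$$(\delta,\Theta(\delta,w))\in U\cap\{\pi<\epsilon\}\qquad\text{for all }(\delta,w)\in C.$$

Where $\pi\ge\epsilon/2$, this holds because $\nabla_w\pi$ is bounded away from zero, so that the step decreases $\pi$. Elsewhere it follows from uniform continuity.

By compactness, there is $N\in\mathbb N$ such that $(\delta',\Theta(\delta,w))\in C$ whenever $(\delta,w)\in C$, $\delta'\in\mathbb B^\varrho$, and $\|\delta'-\delta\|\le\varrho/N$. Define

$$\sigma_0(\delta):=w_0,\qquad\sigma_{j+1}(\delta):=\Theta(j\delta/N,\sigma_j(\delta)).$$

By induction, $(j\delta/N,\sigma_j(\delta))\in C$ for $j\le N$. Thus $\sigma_N$ is continuous with graph in $V$, and a sufficiently close polynomial approximation has the same property. ∎

The next lemma says that the ratios of the numbers $\omega_i(w)$ must distinguish opposite branches of each or-constraint.

**Lemma 5.2.** Let $(\delta_k,w_k),(\delta_k',w_k')\in\Gamma$ both converge to $(0,\bar w)$, with $\delta_k,\delta'_k\ne0$ and

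$$\delta_k/\|\delta_k\|\to d,\qquad\delta_k'/\|\delta_k'\|\to d'.$$

Suppose that for each pair of indices $i,j$, taken in a suitable order,

$$\omega_i(w_k)=\vartheta_k\,\omega_j(w_k),\qquad\omega_i(w_k')=\vartheta_k'\,\omega_j(w_k'),\tag{9}$$

where $\vartheta_k$ and $\vartheta_k'$ converge to the same real number. Then $d_ld_l'\ge0$ for all $l\in\mathcal Q$.

*Proof.* By (P2), the error bound (1) holds near $(0,\bar w)\in E$. We split each equation into two inequalities, which preserves both (1) and (9). Put $J:=\nabla_vc(0,\bar w)$, $t_k:=\|\delta_k\|$, and $t_k':=\|\delta_k'\|$. Along a subsequence, the limits

$$\eta:=\lim\omega(w_k)/t_k,\qquad\eta':=\lim\omega(w_k')/t_k'$$

exist componentwise in $[-\infty,\infty]$. Uniformly for bounded $v$, we have

$$c(t_kv,w_k)/t_k=Jv+\omega(w_k)/t_k+o(1),$$

and likewise for the second sequence. Feasibility therefore gives

$$J\gamma(d)+\eta\le0,\qquad J\gamma(d')+\eta'\le0.\tag{10}$$

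If $Jv+\eta\le0$, then $(t_kv,w_k)$ violates the constraints by $o(t_k)$. By (1), $\operatorname{dist}(t_kv,\mathcal O)=o(t_k)$. Since $\mathcal O$ is a closed cone, we obtain

$$Jv+\eta\le0\quad\Longrightarrow\quad v\in\mathcal O,\tag{11}$$

and the same holds for $\eta'$.

We claim that, after possibly interchanging the two sequences, there is $\lambda\in\mathbb R$ such that

$$\eta_i'=\lambda\eta_i\quad\text{whenever }\eta_i\text{ is finite}.\tag{12}$$

Suppose that $\lambda=0$ works for neither order. Then there are $i,j$ such that $\eta_i$ and $\eta_j'$ are finite, while $\eta_i'\ne0$ and $\eta_j\ne0$. Whichever order of $i,j$ appears in (9), the limiting factor cannot be zero. Hence $\eta_j$ and $\eta_j'$ are both finite and nonzero.

Now take any index $m$ with $\eta_m$ finite, and apply (9) to $m$ and $j$. If $\omega_j$ stands on the left, the limiting factor is nonzero because $\eta_j\ne0$. In either order, $(\eta_m,\eta_m')$ is a real multiple of $(\eta_j,\eta_j')$. Thus (12) holds with $\lambda=\eta_j'/\eta_j$.

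Choose $\epsilon>0$ with $\epsilon\lambda<1$, and put $v:=(1-\epsilon\lambda)\gamma(d)+\epsilon\gamma(d')$. By (10) and (12), we have $(Jv)_i+\eta_i\le0$ whenever $\eta_i$ is finite. All other components of $\eta$ equal $-\infty$ by (10). So (11) gives $v\in\mathcal O$. If $d_ld_l'<0$ for some $l$, both $l$-th components of $v$ would be positive, which is impossible. ∎

### 5.2 Continuously differentiable reformulations

**Theorem 5.3.** Every reformulation with (P1)–(P3) has at least $q$ slack variables.

*Proof.* Assume $s<q$ and fix $k\in\mathbb N$. Apply the Borsuk–Ulam theorem on $\partial\mathbb B^{1/k}$ to the maps from Lemma 5.1, and let $V$ shrink to $\Gamma_{1/k}$. By compactness, we obtain $\delta_k$ and $w_k$ with $\|\delta_k\|=1/k$ and $(\pm\delta_k,w_k)\in\Gamma$.

Along a subsequence, $w_k$ converges and $k\delta_k$ converges to a unit vector $d$. Along a further subsequence, (9) holds for $w_k'=w_k$ with convergent factors in $[-1,1]$. Lemma 5.2 with $d'=-d$ gives $d=0$, a contradiction. ∎

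### 5.3 Analytic reformulations

For analytic data, the ratios in (9) become continuous after resolution of singularities. Property (P4) forces the slack vectors for $v=0$ into the exceptional set, which has dimension less than $s$. A degree argument then shows that this set is too small if $s=q$.

**Theorem 5.4.** Every faithful reformulation with real analytic $c$ has at least $q+1$ slack variables.

*Proof.* By Theorem 5.3, it suffices to exclude $s=q$. Let $\mathbb U$ be an open ball containing the $w$-parts of all points of $\Gamma_1$. Apply Lemma 2.2 to the components of $\omega$. By its second assertion, (9) holds for large $k$ whenever $w_k=\beta(\zeta_k)$ and $w_k'=\beta(\zeta_k')$ for two sequences with the same limit in $M$.

*Step 1. The set $M_0:=\{\zeta\in M\mid(0,\beta(\zeta))\in\Gamma\}$ is a null set.*

Let $(0,\bar w)\in\Gamma$. Openness yields $(\mathtt e_1/k,w_k),(-\mathtt e_1/k,w_k')\in\Gamma$ with $w_k,w_k'\to\bar w$. If $\phi(\bar w)\ne0$, both sequences lift to sequences in $M$ with the same limit, contradicting Lemma 5.2. Hence $M_0\subset\{\phi\circ\beta=0\}$.

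*Step 2. There are $\varrho\in(0,1]$ and a smooth map $\chi\colon M\to\mathbb R^q$ such that $(\delta,\beta(\zeta))\in\Gamma_\varrho$ implies*

$$\chi(\zeta)\ne0,\qquad\text{and}\qquad\chi(\zeta)\cdot\delta>0\ \text{ if }\|\delta\|=\varrho.\tag{13}$$

For $\varrho\in(0,1]$, let $M_l^\pm(\varrho)$ be the closure of the set of all $\zeta\in M$ for which some $\delta\ne0$ satisfies

$$(\delta,\beta(\zeta))\in\Gamma_\varrho,\qquad\pm\delta_l\ge\|\delta\|/(4q).$$

These sets are compact because $\beta$ is proper, and they shrink as $\varrho\downarrow0$. If $M_l^+(\varrho)$ and $M_l^-(\varrho)$ met for every $\varrho$, some point would belong to all of them. Approximating this point, we would obtain sequences as in Lemma 5.2 with $d_l>0>d_l'$, which is impossible.

We can therefore fix $\varrho$ such that $M_l^+(\varrho)\cap M_l^-(\varrho)=\varnothing$ for all $l$. Choose a smooth map $\tilde\chi\colon M\to[-1,1]^q$ with $\tilde\chi_l=\pm1$ on $M_l^\pm(\varrho)$.

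Let $(\delta,\beta(\zeta))\in\Gamma_\varrho$. If $|\delta_l|\ge\|\delta\|/(4q)$, then $\tilde\chi_l(\zeta)\delta_l=|\delta_l|$. Otherwise, $\tilde\chi_l(\zeta)\delta_l\ge|\delta_l|-\|\delta\|/(2q)$. Summing over $l$ gives

$$\tilde\chi(\zeta)\cdot\delta\ge\|\delta\|/2.$$

Since $\dim M=q$, the smooth image $\tilde\chi(M_0)$ of the null set $M_0$ is a null set in $\mathbb R^q$. Pick $\chi_0\notin\tilde\chi(M_0)$ with $\|\chi_0\|<1/2$, and put $\chi:=\tilde\chi-\chi_0$. Then $\chi(\zeta)\cdot\delta>0$ if $\delta\neq0$, and $\chi(\zeta)\ne0$ if $\delta=0$. This proves (13).

*Step 3. The degree argument.*

The pairs $(\delta,\zeta)\in\mathbb B^\varrho\times M$ which violate (13) form a closed set. Its image under the proper map $\mathrm{id}\times\beta$ is closed in $\mathbb B^\varrho\times\mathbb U$. The complement $V$ of this image is an open neighborhood of $\Gamma_\varrho$. Lemma 5.1 gives a polynomial map $\sigma$ whose graph over $\mathbb B^\varrho$ lies in $V$.

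By Sard's theorem, after adding a small constant vector to $\sigma$, we may also assume that $0$ is a regular value of $(\delta,\zeta)\mapsto\beta(\zeta)-\sigma(\delta)$ and that $\phi(\sigma(0))\ne0$. Then

$$Y:=\{(\delta,\zeta)\in\mathbb R^q\times M\mid\beta(\zeta)=\sigma(\delta)\}$$

is a $q$-dimensional manifold. Its open subset $U:=Y\cap\{\|\delta\|<\varrho\}$ has compact closure, and (13) holds on this closure.

Put $\Phi_0(\delta,\zeta):=\delta$ and $\Phi_1(\delta,\zeta):=\chi(\zeta)$. For $\delta$ near $0$, the manifold $Y$ is the graph of $\beta^{-1}\circ\sigma$. Thus $\Phi_0$ has exactly one zero, and it is nondegenerate. On $\partial U$, both maps have a positive inner product with $\delta$. By Lemma 2.1, $\Phi_1$ has a zero in $U$, which contradicts (13). ∎

### 5.4 Summary

We call a reformulation *constraint-wise* if each or-constraint has its own system and slack variables. Each part of a faithful constraint-wise reformulation is faithful, so Theorems 5.3 and 5.4 apply to it with $q=1$. The smooth version of (4) is constraint-wise. Together with Theorem 4.5 and Corollary 4.6, this gives our main result.

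**Theorem 5.5.** The least number of slack variables in a faithful reformulation of $q$ or-constraints is as follows.

| Constraint functions | Arbitrary reformulation | Constraint-wise reformulation |
|---|---|---|
| $C^k$, $1\le k\le\infty$ | $q$ | $q$ |
| real analytic | $q+1$ | $2q$ |
| polynomial | $q+1$ | $2q$ |

Parts (a) and (c) of Example 3.4 show that Theorem 5.3 fails without (P2) and, for $q\ge2$, without (P3). Part (b) shows that Theorem 5.4 fails without (P4). For polynomial systems with (P1)–(P3), excluding artificial local minimizers thus costs exactly one slack variable, whatever the value of $q$.

## 6 Concluding remarks

We determined how many slack variables a faithful reformulation of or-constraints requires. Every such reformulation turns (MPOC) into a single nonlinear program which has the same local minimizers, satisfies MFCQ exactly where MPOC-MFCQ holds, and has the W-stationary points as its KKT points.

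We do not know whether the lower bounds survive without the boundedness assumption (P1), or without (P3) when (P4) is kept. It is also open whether $q+1$ slack variables can be attained with a number of constraints and a degree that are polynomial in $q$. Corollary 4.6 achieves such a size with $q+O(q/\log q)$ slack variables. We have not tested the new systems numerically. The smooth system and the cubic one are the natural candidates for a comparison with the methods in Mehlitz (2019).
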